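\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{thm}[lem]{\sc Theorem}
\newtheorem{cor}[lem]{\sc Corollary}
\newtheorem{assum}{\bf Assumption}[section]
\newtheorem{rmk}{\bf Remark}[section]
\newtheorem{defn}{\sc Definition}[section]
\newenvironment{pf}{\noindent{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\p}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\sF}{\sigma_{\mathrm f}}
\newcommand{\sC}{\sigma_{\mathrm c}}
\newcommand{\sS}{\sigma_{\mathrm s}}

\begin{document}

\title{Risk-Sensitive Adaptive Control Design with Local Model Information: Thresholds for a Competitive Ratio of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
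Farokhi and Johansson proposed adaptive subcontrollers, designed from local models, for matching the ergodic quadratic cost of the best controller with a global model. We ask how far such a guarantee extends toward worst-case performance, using the exponential-of-quadratic cost with risk parameter $\sigma>0$ and positive definite weights. The subsystem models range independently over compact sets. Each subcontroller knows its own model and measures the whole state, but not the other inputs. Below an explicit signalling threshold, which is positive for instance for fully-actuated subsystems, we prove a dichotomy: the best competitive ratio is exactly one below a critical value of $\sigma$ and infinite above it. For fully-actuated subsystems with identity weights and input gains at least $\beta$, the ratio is one on at least the fraction $\beta^2/(1+\beta^2)$ of the range of $\sigma$ that is feasible with a global model. A lower bound for all nonlinear adaptive controllers shows that no larger fraction can be guaranteed. Finally, we solve an example in which the best worst-case ratio jumps from one to a larger finite value exactly at the signalling threshold.
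\end{abstract}

\section{Introduction}
In a vehicle platoon or a power grid, the designer of a subcontroller usually has a good model of one subsystem and little knowledge of the others. Adaptation can make up for the missing models on typical trajectories. In such applications, however, rare disturbances also matter, and these include the disturbances that mislead the adaptation.

Langbort and Delvenne~\cite{LD} measured the loss due to limited model information by a competitive ratio. For fully-actuated subsystems with input gains at least $\beta$, the deadbeat design has ratio $1+1/\beta^2$, and no static design from local models does better if the plant graph has no sink~\cite{FLJ}. Dynamic linear time-invariant controllers also leave a gap~\cite{FJ1}, and linear $H_\infty$ design was treated numerically in~\cite{FSJ}. The work closest to ours is that of Farokhi and Johansson~\cite{FJ}. Their main theorem states that a modification of the Campi--Kumar adaptive controller~\cite{CK} has ratio one for the almost-sure ergodic quadratic cost. That criterion does not see rare disturbances. It also gives local models no value, since the controller of~\cite{CK} is optimal without them.

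The exponential-of-quadratic cost~\cite{Jac} does see rare disturbances, and it connects the $H_2$ and $H_\infty$ criteria~\cite{GD}. Adaptive control with exponential costs has been studied for a single controller in~\cite{DM,DPS} and, for episodic linear-quadratic problems, in~\cite{XGH}. Minimax adaptive control provides bounds on the $\ell_2$-gain, both for one controller~\cite{Ran} and for networks~\cite{RRK}. Risk-neutral regret of several learning agents is bounded in~\cite{AON}, and communication through the plant under a risk-neutral cost is analyzed in~\cite{CG}. To our knowledge, no earlier result shows when designs from local models attain the optimal long-run exponential cost.

In this paper, we answer this question in terms of three values of the risk parameter $\sigma$, under the assumptions of Section~\ref{sec:PF}. A finite cost is possible up to $\sF$ with the global model and up to $\sC$ with limited model information. Below $\sS$, every subcontroller with private information has a signal that is cheaper to send than it is for the noise to cancel. We prove the following.
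\begin{itemize}
\item If $\sigma<\min\{\sC,\sS\}$, some design attains the full-information optimum for every plant (Theorem~\ref{thm:main}). Thus, for $\sigma<\sS$ and $\sigma\ne\sC$, the best ratio is either one or infinite.
\item For fully-actuated subsystems with identity weights, $\min\{\sC,\sS\}\ge\sF\beta^2/(1+\beta^2)$, and the constant is optimal (Theorem~\ref{thm:full}). The factor $1+1/\beta^2$ of~\cite{FLJ} therefore also limits adaptive controllers, as a loss in the tolerable risk parameter.
\item There is an example with $\sS<\sC$ in which the ratio is one for $\sigma<\sS$, whereas for $\sS\le\sigma<\sC$ no design has a better worst-case ratio than the zero input. In this example, the design of~\cite{FJ} has ratio larger than one for every feasible $\sigma>0$ (Theorem~\ref{thm:ex}).
\end{itemize}
Our proofs do not use the results of~\cite{FJ}.

Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:results} constructs the design and proves the bounds for fully-actuated systems. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

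\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|x\|_\ell^2=\sum_{k=1}^\ell|x(k)|^2$ for a sequence $x$. Inequalities between symmetric matrices refer to the semidefinite order, and $\underline\lambda(Q)$ is the smallest eigenvalue of $Q$. The entrywise positive part of a vector $W$ is $W^+$. The function $\chi(\cdot)$ is one if its argument is true and zero otherwise. The supremum of an empty set of positive numbers is zero.

\section{Problem Formulation}\label{sec:PF}
\subsection{Plant Model}
A plant $P=(A,B)$ consists of $N$ subsystems, with states $x_i\in\R^{n_i}$ and inputs $u_i\in\R^{m_i}$. The stacked state $x\in\R^n$ obeys
$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,
$$
where the $w(k)$ are independent standard Gaussian vectors. The model $P_i$ of subsystem $i$ is the $i$th block row of $[A\;B]$.

\begin{assum}\label{asm:1}
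The set of plants is $\p=\p_1\times\dots\times\p_N$, where $\p_i$ is a compact set of models of subsystem $i$.
\end{assum}

``Almost every plant'' refers to a product $\nu$ of probability measures $\nu_i$ with supports $\p_i$. An example is normalized Lebesgue measure on a box of uncertain entries. A plant graph is imposed by fixing blocks to zero.

\subsection{Adaptive Controller}
A controller $\K$ is a sequence of Borel maps $u(k)=\K^{(k)}(x(0),\dots,x(k))$. It may be nonlinear and time-varying, with unlimited memory.

\begin{rmk}
In~\cite{FJ}, subcontrollers also observe each other's past inputs exactly. Subcontroller $i$ can then write $P_i$ into the digits of $u_i(0)$, a device known from~\cite{SA}, and the model is common knowledge after one step. We exclude this noiseless channel and use state measurements only, as in~\cite{LD,FLJ,FJ1}. Our designs remain admissible in the class of~\cite{FJ}. Our lower bounds need the exclusion, except for Theorem~\ref{thm:ex}(c).
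\end{rmk}

\subsection{Control Design Strategy}
A design $\Gamma$ assigns a controller $\Gamma(P)$ to each plant, in such a way that the inputs are Borel in the plant and the states. Let $S^\C$ be the adjacency matrix of a design graph. We write $\Gamma\in\C$ if, for each $i$, the law of subcontroller $i$ depends on $P$ only through $\{P_j\mid s^\C_{ij}\ne0\}$.

\begin{assum}\label{asm:2}
Each subcontroller knows its own model, that is, $s^\C_{ii}=1$ for all $i$.
\end{assum}

\subsection{Performance Metric}
Let $Q>0$ and $R>0$. For $\sigma>0$, set
$$
C_T=\sum_{k=0}^{T-1}\big[u(k)^\top Ru(k)+x(k+1)^\top Qx(k+1)\big],
$$
$$
Z^\sigma_T(P,\K)=\E\,e^{\sigma C_T},\qquad
J^\sigma_P(\K)=\limsup_{T\to\infty}\frac{\log Z_T^\sigma(P,\K)}{\sigma T}.
$$
The optimal cost with full model information is $J_\sigma^*(P)=\inf_\K J^\sigma_P(\K)>0$. We abbreviate $\phi_\sigma(P)=\sigma J^*_\sigma(P)$.

\begin{defn}\label{def:thr}
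The threshold $\sF$ is the supremum of all $\sigma$ such that $J^*_\sigma(P)<\infty$ for every $P\in\p$. The threshold $\sC$ is the supremum of all $\sigma$ such that some $\Gamma\in\C$ has $J^\sigma_P(\Gamma(P))<\infty$ for almost every $P$.

The signalling threshold $\sS$ is the supremum of all $\sigma$ with the following property. For each $i$ such that $\p_i$ is not a singleton, there are a unit vector $b_i\in\R^n$ and a map $e_i:\p_i\to\R^{m_i}$ with
\begin{equation}\label{eq:sig}
B_{\cdot i}\,e_i(P_i)=b_i,\qquad 2\sigma\,e_i(P_i)^\top R_{ii}\,e_i(P_i)<1\qquad\text{for all }P\in\p,
\end{equation}
where $B_{\cdot i}$ is the $i$th block column of $B$.
\end{defn}

Condition~\eqref{eq:sig} has a simple meaning. Moving the state by $sb_i$ adds $\sigma s^2e_i^\top R_{ii}e_i$ to the exponent through the input cost. Noise that cancels the move has relative likelihood $e^{-s^2/2}$. Below $\sS$, the second effect is the stronger one. We have $\sS>0$, for example, if $B$ is known and has nonzero block columns, or if every $B$ is block diagonal with square invertible blocks.

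\begin{defn}
Let $f$ be a positive continuous function with $\int f\,\mathrm d\nu=1$. For $0<\sigma<\sF$, the average and supremum competitive ratios are, following~\cite{FJ},
$$
r^{\mathrm{ave}}_\sigma(\Gamma)=\int_\p\frac{J^\sigma_P(\Gamma(P))}{J^*_\sigma(P)}f(P)\,\mathrm d\nu(P),\qquad
r^{\mathrm{sup}}_\sigma(\Gamma)=\operatorname*{ess\,sup}_{P\in\p}\frac{J^\sigma_P(\Gamma(P))}{J^*_\sigma(P)}.
$$
\end{defn}

Both ratios are at least one. Our problem is to minimize them over $\C$ for a given $\sigma$. Assumptions~\ref{asm:1} and~\ref{asm:2} and the positivity of $Q$ and $R$ are in force throughout.

\section{Main Results}\label{sec:results}
We turn an arbitrary design with finite cost into an optimal one. Time is divided into blocks. In each block, the subcontrollers share a guess of the plant and apply the optimal gain for that guess. If the block becomes very costly, they move gradually to the finite-cost design, so a wrong guess does bounded damage. Between blocks, one subcontroller may send a signal, whose size makes wrong guesses unlikely enough to offset this damage.

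For states $x(1),x(2),\dots$ and inputs $u(1),u(2),\dots$, define the \emph{output} $z$ and the \emph{residual} $y$ with respect to $P$ by
$$
z(k)=\begin{bmatrix}Q^{1/2}x(k)\\R^{1/2}u(k)\end{bmatrix},\qquad y(1)=x(1),\qquad y(k+1)=x(k+1)-Ax(k)-Bu(k).
$$
The first lemma collects standard facts about a known plant. The second shows that a small model error costs only a small increase of $\sigma$.

\begin{lem}\label{lem:leqg}
(a) Let $0<\sigma<\sF$ and $P\in\p$. There is a gain $K$ with $A+BK$ Schur stable such that, under $u=Kx$, we have $\|z\|_\ell\le(2\sigma)^{-1/2}\|y\|_\ell$ for all $y$ and $\ell$. If the $y(k)$ are independent standard Gaussian vectors, then $\E\exp(\sigma\|z\|_\ell^2)\le\exp(\ell\phi_\sigma(P))$.

(b) The functions $\sigma\mapsto\phi_\sigma(P)$, $P\in\p$, are equicontinuous on compact subintervals of $(0,\sF)$.
\end{lem}
\begin{pf}See Appendix~\ref{app:leqg}.\end{pf}

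\begin{lem}\label{lem:pert}
Let $0<\sigma<\sigma'$. There are $\delta,a>0$, depending only on $\sigma,\sigma',Q,R$, such that the following hold for all $\K$ and $T$.

(a) If $\|[A\;B]-[A'\;B']\|\le\delta$, then $Z^\sigma_T(P,\K)\le Z_T^{\sigma'}(P',\K)$.

(b) If a fixed vector $\Delta$ is added to $w(0)$, then $\E\,e^{\sigma C_T}\le e^{a|\Delta|^2}Z^{\sigma'}_T(P,\K)$.
\end{lem}
\begin{pf}See Appendix~\ref{app:pert}.\end{pf}

Sets of full measure are dense in $\p$, so part (a) gives $\sC\le\sF$.

For the next three lemmas, fix $\tau\in(0,\sF)$ and a finite set $\G=\G_1\times\dots\times\G_N\subseteq\p$, and suppose that
\begin{equation}\label{eq:finite}
\text{some }\Gamma\in\C\text{ has }J^\tau_P(\Gamma(P))<\infty\text{ for all }P\in\G.
\end{equation}
Put $\gamma=(2\tau)^{-1/2}$. A \emph{design on $\G$} is a design for these plants that obeys the design graph. We first extract from~\eqref{eq:finite} a guarantee that holds for every disturbance.

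\begin{lem}\label{lem:round}
There are a design $\Gamma^0$ on $\G$ and a constant $c_0$ such that, for every $P\in\G$ and every state sequence, the inputs produced by $\Gamma^0(P)$ satisfy
\begin{equation}\label{eq:gain}
\|z\|_\ell\le\gamma\|y\|_\ell+c_0\sqrt\ell\qquad\text{for all }\ell.
\end{equation}
These inputs depend on the states only through the integer parts of their coordinates.
\end{lem}
\begin{pf}See Appendix~\ref{app:round}.\end{pf}

We next describe one block, with its own clock $k=1,2,\dots$. Given an integer $\ell_0\ge1$ and $\eta\in(0,1)$, the \emph{$(\ell_0,\eta)$-rule} ends the block at the first $\ell\ge\ell_0$ such that
\begin{equation}\label{eq:stop}
|x(\ell)|^2\le\eta(1+\|x\|_\ell^2).
\end{equation}
Each failure of~\eqref{eq:stop} multiplies $1+\|x\|^2$ by more than $(1-\eta)^{-1}\ge e^\eta$. Hence a block that has not ended before $\ell$ satisfies
\begin{equation}\label{eq:length}
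\ell\le\ell_0+\eta^{-1}\log(1+\|x\|_\ell^2).
\end{equation}

Let $\hat P=(\hat A,\hat B)\in\G$ be the guess, let $\hat K$ be its gain from Lemma~\ref{lem:leqg} at level $\tau$, and let $H>e$. Write $\Gamma^0(P)[\xi]$ for the inputs that $\Gamma^0(P)$ produces when it is fed the states $\xi$. Starting from $d(1)=0$ and $\hat y(1)=x(1)$, every subcontroller computes
\begin{align*}
\xi(k)&=x(k)-d(k),\\
v(k)&=\Gamma^0(\hat P)[\xi](k)-\hat K\xi(k),\\
\alpha(k)&=\min\Big\{1,\Big(\frac{\log(1+\|\hat y\|_k^2)}{\log H}-1\Big)^+\Big\},\\
\hat u(k)&=\hat Kx(k)+\alpha(k)v(k),\\
d(k+1)&=(\hat A+\hat B\hat K)d(k)-(1-\alpha(k))\hat Bv(k),\\
\hat y(k+1)&=x(k+1)-\hat Ax(k)-\hat B\hat u(k).
\end{align*}
None of these computations uses the true plant $P$. The applied input is
\begin{equation}\label{eq:block}
u(k)=\begin{cases}\hat u(k),&\alpha(k)<1,\\ \Gamma^0(P)[\xi](k)+\hat Kd(k),&\alpha(k)=1.\end{cases}
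\end{equation}
This law obeys the design graph because $\Gamma^0$ does. Combining a controller for small signals with one for large signals is an established idea~\cite{TK,YH}. Here the transition is spread over many orders of magnitude, so that it increases the gain by arbitrarily little.

\begin{lem}\label{lem:block}
For all $\rho\in(0,\tau)$, $\ell_0$ and $\eta$, there are $H>e$ and $D>0$ with the following property. Let $P,\hat P\in\G$, apply~\eqref{eq:block}, and let the residuals with respect to $P$ be independent standard Gaussian vectors. Then, for every $\ell$,
$$
\E\big\{e^{\rho\|z\|_\ell^2}\,\chi(\text{the block has not ended before }\ell)\big\}\le2\exp\big(\ell\phi_\tau(P)+D\chi(P\ne\hat P)\big).
$$
\end{lem}
\begin{pf}See Appendix~\ref{app:block}.\end{pf}

It remains to remove the penalty $D$. Algorithm~\ref{alg:1} does so by applying Blackwell's approachability strategy~\cite{Bla} to the negative orthant. The score $W_P$ is a log-likelihood of the signals under the hypothesis $P$, biased by the cost of these signals and by the damage that wrong guesses would have caused to $P$. All subcontrollers compute the same scores, since the update uses only the states.

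\begin{algorithm}[t]
\caption{Design on $\G$, with parameters $\kappa,\ell_0,\eta,H,D$.}\label{alg:1}
\begin{algorithmic}[1]
\State $W\gets0\in\R^\G$ and $L\gets\sqrt{DN|\G|/\kappa}$. Ties below are broken in a fixed order.
\Loop
\State Let $p$ be the probability vector proportional to $W^+$ (uniform if $W^+=0$).
\State Let the guess $\hat P$ maximize $p$.
\State Let $i$ maximize $p\{P\mid P_i\ne\hat P_i\}$, and let $q$ be the maximum.
\State For each $P\in\G$, set $s_P\gets L(\chi(P_i\ne\hat P_i)-q)$ if $q>0$, and $s_P\gets0$ otherwise.
\State Subcontroller $i$ applies $s_Pe_i(P_i)$ for its true model $P_i$. The others apply zero.
\State Observe the next state $x'$, which is the first state of a new block.
\State For each $P\in\G$, add $g_P=s_Pb_i^\top x'-\kappa s_P^2+D\chi(P\ne\hat P)$ to $W_P$.
\State Apply~\eqref{eq:block} until the $(\ell_0,\eta)$-rule ends the block. The input at the last state of the block is chosen in Line~7 of the next pass.
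\EndLoop
\end{algorithmic}
\end{algorithm}

Note that $s_P$ depends on $P$ only through $P_i$. Also, $e_i$ and $b_i$ are needed only when $q>0$, and then $\p_i$ is not a singleton.

\begin{lem}\label{lem:grid}
Let $0<\sigma<\min\{\tau,\sS\}$ and $\epsilon>0$. The parameters of Algorithm~\ref{alg:1} can be chosen so that the resulting design $\Gamma^\G$ satisfies, for some constant $c$,
$$
\log Z^\sigma_T(P,\Gamma^\G(P))\le T(\phi_\tau(P)+\epsilon)+c\qquad\text{for all }P\in\G\text{ and all }T.
$$
\end{lem}
\begin{pf}See Appendix~\ref{app:grid}.\end{pf}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
If $0<\sigma<\min\{\sC,\sS\}$, there is a design $\Gamma^*\in\C$ such that $J^\sigma_P(\Gamma^*(P))=J^*_\sigma(P)$ for every $P\in\p$.
\end{thm}

\begin{pf}
\textsc{Item 1}: Finite sets of plants. Choose $\tau_0\in(\sigma,\min\{\sC,\sS\})$ and a design whose cost at level $\tau_0$ is finite for almost every plant. Draw infinitely many independent samples from each $\nu_i$. Almost surely, the samples are dense in $\p_i$ and every plant assembled from them has finite cost. Hence, for every $\delta>0$, there is a finite product set $\G$ that satisfies~\eqref{eq:finite} for all $\tau\le\tau_0$ and has the following property. The map $\pi$ that replaces each $P_i$ by a nearest point of $\G_i$ moves every plant by at most $\delta$.

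\smallskip\noindent\textsc{Item 2}: Nearly optimal designs. Let $j\ge1$. By Lemma~\ref{lem:leqg}(b), we can choose $\sigma<\sigma_j<\sigma'<\tau<\tau'<\tau_0$ with $\phi_{\tau'}\le\phi_\sigma+1/(2j)$ on $\p$. Take $\delta$ small enough for Lemma~\ref{lem:pert}(a) to apply to both pairs $(\sigma_j,\sigma')$ and $(\tau,\tau')$. Then $\phi_\tau(\pi P)\le\phi_{\tau'}(P)$. Let $\Gamma^\G$ be given by Lemma~\ref{lem:grid} at level $\sigma'$ with $\epsilon=1/(2j)$, and set $\Gamma^j(P)=\Gamma^\G(\pi P)$. Since $\pi$ acts on each model separately, $\Gamma^j\in\C$. For some $c_j\ge0$ and all $P\in\p$ and $T$,
\begin{equation}\label{eq:near}
\log Z_T^{\sigma_j}(P,\Gamma^j(P))\le\log Z_T^{\sigma'}(\pi P,\Gamma^\G(\pi P))\le T\big(\phi_\sigma(P)+1/j\big)+c_j.
\end{equation}

\smallskip\noindent\textsc{Item 3}: Concatenation. The design $\Gamma^*$ runs $\Gamma^1,\Gamma^2,\dots$ in consecutive stages. Stage $j$ restarts the clock and treats the inherited state $\bar x_j$ as zero, where $\bar x_1=0$. It ends by the $(T_j,\eta_j)$-rule, with parameters chosen below.

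Ignoring $\bar x_j$ amounts to adding $A\bar x_j$ to the first disturbance of the stage. Fix $\rho_j\in(\sigma,\sigma_j)$. By Lemma~\ref{lem:pert}(b) and~\eqref{eq:near}, there is $a_j>0$, independent of $P$, such that the cost $C^j_\ell$ of running $\Gamma^j$ for $\ell$ steps satisfies
\begin{equation}\label{eq:stage}
\E\{\exp(\rho_jC^j_\ell-a_j|\bar x_j|^2)\mid\text{earlier stages}\}\le\exp\big(\ell(\phi_\sigma(P)+1/j)+c_j\big).
\end{equation}
Put $\lambda_j=(\rho_j-\sigma)\underline\lambda(Q)/2$, and choose $\eta_j\in(0,1)$ with $\eta_ja_{j+1}\le\lambda_j$. Fix a horizon $T$. Let $\ell_j$ be the length of stage $j$ within this horizon, and let $E_j$ be the sum of the squared norms of its $\ell_j$ new states. Then
$$
\sigma C^j_{\ell_j}\le\rho_jC^j_{\ell_j}-2\lambda_jE_j,
$$
and, if stage $j$ is complete, $a_{j+1}|\bar x_{j+1}|^2\le\lambda_j(1+E_j)$. By~\eqref{eq:length}, $1+E_j\ge e^{\eta_j\ell_j/2}$ whenever $\ell_j>2T_j$. We choose $T_j$ so large that $\ell_j>2T_j$ implies $\lambda_jE_j\ge\ell_j/j$, and also
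\begin{equation}\label{eq:Tj}
T_j\ge2^j,\qquad T_j\ge j\sum_{i\le j+1}(c_i+\lambda_i).
\end{equation}
Summing over the stages gives
$$
\sigma C_T\le\sum_j\Big[\rho_jC^j_{\ell_j}-a_j|\bar x_j|^2+\lambda_j-\frac{\ell_j}{j}\chi(\ell_j>2T_j)\Big].
$$
Apply~\eqref{eq:stage} from the last stage backward. The event that the lengths take given values $(\ell_1,\dots,\ell_m)$ contributes to $Z^\sigma_T$ at most
$$
\exp\Big(T\phi_\sigma(P)+\sum_{j\le m}(c_j+\lambda_j)+\sum_{j\le m}\frac{\min\{\ell_j,2T_j\}}{j}\Big).
$$
Fix any $j_0\ge1$. The second sum is at most $2\sum_{j\le j_0}T_j+T/j_0$. The first is bounded by a constant if $m\le j_0$. Otherwise it is at most $T/j_0$, by~\eqref{eq:Tj} and $T\ge T_{m-1}$. Both sums are therefore $o(T)$, uniformly over the possible lengths. Finally, $m=O(\log T)$, so there are $e^{o(T)}$ possible length vectors. Hence $\log Z_T^\sigma(P,\Gamma^*(P))\le T\phi_\sigma(P)+o(T)$.
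\end{pf}

\begin{cor}\label{cor:1}
Let $0<\sigma<\min\{\sF,\sS\}$, and let $r_\sigma$ be either competitive ratio. Then
$$
\min_{\Gamma\in\C}r_\sigma(\Gamma)=\begin{cases}1,&\sigma<\sC,\\ \infty,&\sigma>\sC.\end{cases}
$$
\end{cor}
\begin{pf}
The first case is Theorem~\ref{thm:main}. If $\sC<\sigma<\sF$, every design has infinite cost on a set of positive measure, while $J^*_\sigma$ is finite. This second case does not use $\sS$.
\end{pf}

Thus, below $\sS$, adding edges to the design graph can help only by raising $\sC$, except possibly at $\sigma=\sC$. For fully-actuated systems, we now determine how far $\sC$ can fall below $\sF$.

\begin{thm}\label{thm:full}
Let $Q=R=I$ and $\beta>0$. Suppose that, for every plant, $B$ is block diagonal with square blocks whose singular values are at least $\beta$.

(a) We have $\sS\ge\beta^2/2$ and $\min\{\sC,\sS\}\ge\frac{\beta^2}{1+\beta^2}\sF$. Hence the best competitive ratios equal one for all $0<\sigma<\frac{\beta^2}{1+\beta^2}\sF$.

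(b) For every $\epsilon>0$, there is such a set of plants, with a design graph consisting of self-loops, for which $\sC<\big(\frac{\beta^2}{1+\beta^2}+\epsilon\big)\sF$. For $\sC<\sigma<\sF$, both ratios are infinite for every design. The measure $\nu$ can be taken to be normalized Lebesgue measure in the entries of $A$ and the diagonal of $B$.
\end{thm}

\begin{pf}
(a) The deadbeat design $u=-B^{-1}Ax$ of~\cite{LD,FLJ} belongs to $\C$ and gives $x(k+1)=w(k)$. Its cost is finite if $2\sigma(1+\|B^{-1}A\|^2)<1$. Conversely, let $\sigma<\sF$. The Riccati iterate $X_2$ of Appendix~\ref{app:leqg} then satisfies
$$
\frac{1}{2\sigma}I>X_2\ge I+A^\top(I+BB^\top)^{-1}A\ge\frac{\beta^2}{1+\beta^2}\big(I+(B^{-1}A)^\top B^{-1}A\big),
$$
because $I\le\beta^{-2}BB^\top$. It follows that $\sC\ge\sF\beta^2/(1+\beta^2)$ and $\sF\le1/2$. In~\eqref{eq:sig}, take $b_i$ to be any unit vector in the coordinates of subsystem $i$. The required input has norm at most $1/\beta$, so $\sS\ge\beta^2/2\ge\beta^2\sF$.

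(b) Take scalar subsystems $0,1,\dots,M+1$ and constants $a,h>0$, with
\begin{align*}
x_0(k+1)&=\beta u_0(k)+w_0(k),\\
x_i(k+1)&=ax_0(k)+\beta u_i(k)+w_i(k),\qquad1\le i\le M,\\
x_{M+1}(k+1)&=hx_j(k)+\beta u_{M+1}(k)+w_{M+1}(k).
\end{align*}
The only uncertainty is the index $j\in\{1,\dots,M\}$, which is known to subcontroller $M+1$ alone. Let $\nu$ be uniform on these $M$ plants.

If $j$ is known to all, use $u_0=0$, $u_j=-ax_0/\beta$, $u_{M+1}=-hx_j/\beta$, and $u_i=-a\beta x_0/(1+\beta^2)$ for the other $i$. Separating the terms of the output that are proportional to $a$ from the rest, we find that the $\ell_2$-gain is at most
$$
\gamma_{\mathrm f}=a\Big(\frac{M-1}{1+\beta^2}+\frac1{\beta^2}\Big)^{1/2}+\Big(1+\frac{h^2}{\beta^2}\Big)^{1/2}.
$$
Thus $C_T\le\gamma_{\mathrm f}^2\sum_{k<T}|w(k)|^2$, and so $2\sF\ge\gamma_{\mathrm f}^{-2}$.

Now take any $\Gamma\in\C$. For $1\le i\le M$, the quantity $\mu_i=ax_0(1)+\beta u_i(1)$ is a function of $x(1)$ that does not depend on $j$. Since $u^2+(hx+\beta u)^2\ge h^2x^2/(1+\beta^2)$, plant $j$ satisfies
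$$
\E_j\{C_3\mid x(1)\}\ge\frac1{\beta^2}\sum_{i=1}^M(\mu_i-ax_0(1))^2+\frac{h^2\mu_j^2}{1+\beta^2}.
$$
Put $t=h^2/(M(1+\beta^2))$. Averaging over $j$ and minimizing over each $\mu_i$ gives
$$
\frac1M\sum_{j=1}^M\E_j\{C_3\mid x(1)\}\ge\frac{Ma^2}{\beta^2+1/t}\,x_0(1)^2.
$$
Under each plant, $x(1)$ is Gaussian with identity covariance. The geometric mean $\psi$ of these $M$ densities is a positive multiple of another such density. By the inequalities of Jensen and H\"older,
$$
\prod_{j=1}^M\big(\E_j\,e^{\sigma C_3}\big)^{1/M}\ge\int\psi(x)\exp\Big(\frac{\sigma Ma^2x_0^2}{\beta^2+1/t}\Big)\mathrm dx.
$$
The integral diverges if $2\sigma Ma^2>\beta^2+1/t$, and then some plant has infinite cost. Therefore
$$
\frac{\sC}{\sF}\le\frac{(\beta^2+1/t)\gamma_{\mathrm f}^2}{Ma^2}.
$$
Letting $a\to\infty$, then $h\to\infty$, and then $M\to\infty$, the bound tends to $\beta^2/(1+\beta^2)$.

To obtain Lebesgue measure, replace each possible row of $A$ by a closed ball of radius $\delta$ around it, and let the diagonal entries of $B$ range over $[\beta,\beta+\delta]$. By Lemma~\ref{lem:pert}(a), $\sF$ decreases by at most $o(1)$ as $\delta\to0$. Suppose that a design has finite cost at level $\sigma'$ almost everywhere on the enlarged set. By Fubini's theorem, we can pick one perturbed version of each original model so that all $M$ resulting plants have finite cost. Use their controllers on the original plants. For given $\sigma<\sigma'$ and all small $\delta$, Lemma~\ref{lem:pert}(a) shows that this design has finite cost at level $\sigma$. Hence $\sC$ increases by at most $o(1)$.
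\end{pf}

\section{Examples}\label{sec:ex}
First consider the two-vehicle platoon of~\cite{FJ}, in which $Q=I$, $R=I$, and
$$
A=\begin{bmatrix}a_{11}&0&0\\1&1&-1\\0&0&a_{22}\end{bmatrix},\quad
B=\begin{bmatrix}b_{11}&0\\0&0\\0&b_{22}\end{bmatrix},\quad a_{ii}\in[0,1],\quad b_{ii}\in[\tfrac12,\tfrac32].
$$
Vehicle $i$ knows $(a_{ii},b_{ii})$. The inputs $e_i=1/b_{ii}$ give $\sS\ge1/8$. For $a_{ii}=0$, $b_{ii}=1/2$ and the constant disturbance $w=[1\;\;1\;\;{-1}]^\top$, every equilibrium has $u_2-u_1=6$, so $|u|^2\ge6|w|^2$. Lemma~\ref{lem:leqg}(a) then gives $\sF\le1/12<\sS$. The deadbeat design in~\cite{FJ} has a uniformly bounded $\ell_2$-gain, so $\sC>0$. Corollary~\ref{cor:1} therefore applies to the platoon on the whole feasible range of $\sigma$.

The second example shows that $\sS$ cannot be removed from Theorem~\ref{thm:main}, or replaced by a larger multiple of itself. Let $Q=I$, $R=I$, and
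\begin{align*}
x_1(k+1)&=w_1(k),\\
x_2(k+1)&=\tfrac12x_2(k)+\theta u_1(k)+w_2(k),\\
x_3(k+1)&=\tfrac14u_2(k)+w_3(k),
\end{align*}
with $\nu$ uniform on $\theta\in[-1/4,1/4]$. Subsystem~1 has state $x_1$ and input $u_1$. Subsystem~2 has state $(x_2,x_3)$ and input $u_2$. The design graph consists of self-loops, so only subcontroller~2 knows $\theta$.

Here $\sS=1/32$. The zero input has $\ell_2$-gain $2$, and no controller has a smaller gain when $\theta=0$. Hence $\sC=\sF=1/8$. The Riccati iterates of Appendix~\ref{app:leqg} are diagonal, and
$$
J^*_\sigma(\theta)=-\frac1{2\sigma}\log\big[(1-2\sigma)^2(1-2\sigma X_\theta)\big],
$$
where $X_\theta$ is the limit of the iteration $X\mapsto1+\frac14(X^{-1}-2\sigma+\theta^2)^{-1}$ started at $1$. The iterates are nonincreasing in $\theta^2$, and different values of $\theta^2$ cannot share a fixed point. So $J^*_\sigma$ is even and strictly decreasing in $|\theta|$. It is continuous by Lemmas~\ref{lem:leqg}(b) and~\ref{lem:pert}(a).

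\begin{thm}\label{thm:ex}
For this set of plants, the following hold.

(a) If $0<\sigma<1/32$, then $\min_{\Gamma\in\C}r_\sigma^{\mathrm{sup}}(\Gamma)=1$.

(b) If $1/32\le\sigma<1/8$, then $\min_{\Gamma\in\C}r_\sigma^{\mathrm{sup}}(\Gamma)=J^*_\sigma(0)/J^*_\sigma(1/4)>1$, and the zero input is a minimizer.

(c) If $0<\sigma<1/32$ and the law of subcontroller~2 does not depend on $\theta$, then $r_\sigma^{\mathrm{sup}}(\Gamma)\ge J^*_\sigma(0)/J^*_\sigma(\sqrt{2\sigma})>1$.
\end{thm}

\begin{pf}
Part (a) follows from Theorem~\ref{thm:main}. For the lower bounds, we average the plants $\theta$ and $-\theta$. This is a stochastic counterpart of Rantzer's treatment of an unknown input sign~\cite{Ran}.

Let $\theta^2\le2\sigma$. Along a given state sequence, both plants receive the same $u_1$. Let $u_2^\pm$ be their second inputs, and put $\bar u=(u_2^++u_2^-)/2$ and $\tilde u=(u_2^+-u_2^-)/2$. The geometric mean of two Gaussian densities with identity covariance and means $\mu^\pm$ is $e^{-|\mu^+-\mu^-|^2/8}$ times the density with mean $(\mu^++\mu^-)/2$. In our case, the latter is the transition density of the plant $\theta=0$ under the controller $\bar\K$ with inputs $(0,\bar u)$. At each step, the averaged input costs and the extra factor contribute the exponent
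$$
\Big(\sigma-\frac{\theta^2}2\Big)u_1^2+\sigma\bar u^2+\Big(\sigma-\frac1{32}\Big)\tilde u^2.
$$
This is at least $\sigma\bar u^2$, because $\sigma\ge1/32$ in (b) and $\tilde u=0$ in (c). The Cauchy--Schwarz inequality gives
$$
\big(Z^\sigma_T(\theta,\Gamma(\theta))\,Z_T^\sigma(-\theta,\Gamma(-\theta))\big)^{1/2}\ge Z^\sigma_T(0,\bar\K).
$$
So at least one of the two plants has cost $J^*_\sigma(0)$ or more. This holds for every $|\theta|\le\min\{1/4,\sqrt{2\sigma}\}$, and the lower bounds follow from the continuity of $J_\sigma^*$. The zero input is optimal for $\theta=0$ and has the same cost for all $\theta$, which gives equality in (b).
\end{pf}

For each plant in this set, the optimal gain has a zero second row. The cost-biased design of~\cite{FJ} therefore applies $u_2\equiv0$. It does so for any bias, and also if its gains are replaced by the risk-sensitive ones. Observing this input reveals nothing, so parts (b) and (c) show that its ratio exceeds one for every $\sigma\in(0,1/8)$. To reach ratio one, subcontroller~2 must use an actuator that it would never use if the model were shared.

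\section{Conclusion}\label{sec:con}
For compact product sets of plants and positive definite weights, a competitive ratio of one remains achievable under risk aversion for $\sigma<\min\{\sC,\sS\}$. Above $\sC$ the ratio is infinite, and an example shows that it can jump at $\sS$. For fully-actuated subsystems with identity weights, the guaranteed fraction of the feasible range is exactly $\beta^2/(1+\beta^2)$. We have not decided the boundary case $\sigma=\sC$, and we have no general formula for $\sS\le\sigma<\sC$. In particular, Theorem~\ref{thm:main} says nothing when $\sS=0$. Our design enumerates a finite net of plants, and finding an efficient one is left open.

\appendix

\section{Proof of Lemma~\ref{lem:leqg}}\label{app:leqg}
Define $X_1=Q$ and, as long as $2\sigma X_j<I$,
$$
X_{j+1}=Q+A^\top\big(X_j^{-1}-2\sigma I+BR^{-1}B^\top\big)^{-1}A.
$$
We use the finite-horizon solution of Jacobson~\cite{Jac}: $\inf_\K Z^\sigma_T(P,\K)$ is finite if and only if $2\sigma X_j<I$ for all $j\le T$, and it then equals $\prod_{j=1}^T\det(I-2\sigma X_j)^{-1/2}$.

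Choose $\sigma'\in(\sigma,\sF)$. The recursion is monotone in $X_j$ and in $\sigma$. Hence $X_j$ increases to a fixed point $X\le I/(2\sigma')$. Put
$$
\tilde X=(X^{-1}-2\sigma I)^{-1},\quad K=-(R+B^\top\tilde XB)^{-1}B^\top\tilde XA,\quad\phi=-\tfrac12\log\det(I-2\sigma X).
$$
With $F=A+BK$, we have $X=Q+K^\top RK+F^\top\tilde XF$. Since $\tilde X\ge X$ and $Q>0$, the matrix $F$ is Schur stable. For every $\mu\in\R^n$,
\begin{align*}
\max_y\big[(\mu+y)^\top X(\mu+y)-|y|^2/(2\sigma)\big]&=\mu^\top\tilde X\mu,\\
\E\exp\big(\sigma(\mu+w)^\top X(\mu+w)\big)&=\exp\big(\phi+\sigma\mu^\top\tilde X\mu\big).
\end{align*}
Applying these identities recursively with $\mu=Fx(k)$ gives the two bounds in (a), with $\phi$ in place of $\phi_\sigma(P)$. The finite-horizon formula gives $\sigma J^\sigma_P(\K)\ge\phi$ for every $\K$. Thus $\phi=\phi_\sigma(P)$.

For (b), note that for a known plant the controllers correspond to the strictly causal Borel maps $w\mapsto u$. With $s=\sqrt\sigma$ and $u'=su$, the variable $\sigma C_T$ is the squared norm of a vector that is linear in $(s,u')$. So $\log Z_T^\sigma$ is jointly convex in $(s,u')$, and its infimum over $u'$ is convex in $s$. Dividing by $T$ and taking the limit shows that $\phi_\sigma(P)$ is convex in $\sqrt\sigma$. Moreover, $0\le\phi_\sigma(P)\le-\frac n2\log(1-\sigma/\sigma')$ for all $P$. Convex functions with a common local bound have a common local Lipschitz constant, which proves (b).

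\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}
Consider two closed loops with the same controller, with expectations $\E_1$ and $\E_2$. Suppose that their conditional means of $x(k+1)$ differ by $\Delta(k)$, a function of the states up to time $k$. Choose $p\in(1,\sigma'/\sigma)$ and let $q=p/(p-1)$. With $w$ denoting the noise of the second loop, the variable
$$
\Lambda=\exp\sum_{k<T}\Big(q\Delta(k)^\top w(k)-\frac{q^2}2|\Delta(k)|^2\Big)
$$
has $\E_2\Lambda=1$. The likelihood ratio of the first loop to the second is $\Lambda^{1/q}\exp(\frac{q-1}2\sum_{k<T}|\Delta(k)|^2)$. H\"older's inequality gives
$$
\E_1e^{\sigma C_T}\le\Big(\E_2\exp\Big(p\sigma C_T+\frac q2\sum_{k<T}|\Delta(k)|^2\Big)\Big)^{1/p}.
$$
The exponent $1/p$ can be dropped because the expectation is at least one. In (a), we have $\sum_{k<T}|\Delta(k)|^2\le\delta^2C_T/\min\{\underline\lambda(Q),\underline\lambda(R)\}$, so a small $\delta$ suffices. In (b), only $\Delta(0)$ is nonzero, and we take $a=q/2$.

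\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Let $\Gamma$ be as in~\eqref{eq:finite}. For a history $h=(x(1),\dots,x(\ell))$ and $P\in\G$, let $u$ be the inputs of $\Gamma(P)$ along $h$. Let $w(k)=x(k+1)-Ax(k)-Bu(k)$, and set
$$
f_P(h)=\exp\Big(\tau\|z\|_\ell^2-\frac12\sum_{k<\ell}|w(k)|^2\Big).
$$
The sequence $Z^\tau_T(P,\Gamma(P))$ is nondecreasing and grows at most exponentially. Since $\|z\|_\ell^2\le C_{\ell+1}$, there is $c>0$ such that the integral of $f_P$ over histories of length $\ell$ is at most $e^{c\ell}$, for all $\ell\ge1$ and $P\in\G$. For a history $h$ of length $\ell\ge0$, define
$$
V(h)=\sum_{P\in\G}\ \sum_{t\ge\max\{\ell,1\}}e^{-(c+1)t}\int_{\R^{n(t-\ell)}}f_P(h,h')\,\mathrm dh',
$$
where the integral for $t=\ell$ means $f_P(h)$. Then $V(\emptyset)\le|\G|$ and $\int V(h,x)\,\mathrm dx\le V(h)$. If $V(h)$ is finite, every unit cube therefore contains a point $\tilde x$ with $V(h,\tilde x)\le V(h)$.

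Partition $\R^n$ into unit cubes with integer vertices, and fix such points recursively for all finite sequences of cubes. This assigns to each state sequence $x$, causally, a sequence $\tilde x$ with $|\tilde x(k)-x(k)|\le\sqrt n$ along which $V\le|\G|$. The assignment involves countably many choices, so it is Borel. It does not depend on the true plant.

Let $\Gamma^0(P)$ be the controller $\Gamma(P)$ fed with $\tilde x$. This is a design on $\G$. For every $P\in\G$, we have $f_P(\tilde x(1),\dots,\tilde x(\ell))\le|\G|e^{(c+1)\ell}$. The output $\tilde z$ and the noise $\tilde w$ of the rounded history thus satisfy
$$
\|\tilde z\|_\ell^2\le\gamma^2\sum_{k<\ell}|\tilde w(k)|^2+\frac{(c+1)\ell+\log|\G|}\tau.
$$
The two histories have the same inputs. Hence $z(k)-\tilde z(k)$ and $y(k)-\tilde w(k-1)$ are bounded, uniformly in $k$, $x$ and $P\in\G$. The triangle inequality gives~\eqref{eq:gain}.

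\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
Fix $\omega\in(\rho/\tau,1)$ and $\mu=-\frac n2\log(1-\omega)$. The variable $U=\frac\omega2\|y\|_\ell^2-\mu\ell$ satisfies $\E\,e^U=1$. Let $z^0$ be the output of $P$ driven by $y$ under its gain from Lemma~\ref{lem:leqg} at level $\tau$. By that lemma, it suffices to prove
\begin{equation}\label{eq:path}
\rho\|z\|_\ell^2\le\max\{\tau\|z^0\|_\ell^2,\,U\}+D\chi(P\ne\hat P)
\end{equation}
for every $y$ such that the block has not ended before $\ell$. Note that $\rho\gamma^2<\omega/2$. Write $Y(k)=1+\|y\|_k^2$.

\smallskip\noindent\textsc{Item 1}: Correct guess. If $\hat P=P$, both cases of~\eqref{eq:block} give $u=\hat u$, and so $\hat y=y$. Subtracting the recursion for $d$ from that for $x$ gives
$$
\xi(1)=y(1),\qquad\xi(k+1)=A\xi(k)+B\,\Gamma^0(P)[\xi](k)+y(k+1).
$$
The output $z^1$ of the pair $(\xi,\Gamma^0(P)[\xi])$ therefore obeys~\eqref{eq:gain} with residual $y$. Let $\mathbf G$ be the causal linear map from $v$ to the output of the undisturbed loop $u=\hat Kx+v$. It is bounded on $\ell_2$ by stability. We have $z=z^0+\mathbf G(\alpha v)$ and $z^1=z^0+\mathbf Gv$. With $\bar\alpha=\alpha(\ell)$, this yields
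\begin{equation}\label{eq:mix}
z=(1-\bar\alpha)z^0+\bar\alpha z^1+\mathbf G\big((\alpha-\bar\alpha)v\big).
\end{equation}
From~\eqref{eq:gain}, the positivity of $Q$ and $R$, and then~\eqref{eq:length}, we obtain
\begin{equation}\label{eq:crude}
\|v\|_k+\|z\|_k+\|z^1\|_k\le c\big(\|y\|_k+\sqrt k\big)\quad(k\le\ell),\qquad\ell\le c\big(1+\log Y(\ell)\big),
\end{equation}
with a constant $c$ that does not depend on $H$.

If $Y(\ell)\le H$, then $\alpha=0$ up to time $\ell$. So $z=z^0$, and~\eqref{eq:path} holds. Suppose that $Y(\ell)>H$. Let $k_0$ be the last $k\ge0$ with $Y(k)\le Y(\ell)/\log H$. For $k_0<k\le\ell$, we have $|\alpha(k)-\bar\alpha|\le\log\log H/\log H$. By~\eqref{eq:crude},
$$
\|(\alpha-\bar\alpha)v\|_\ell\le\|v\|_{k_0}+\frac{\log\log H}{\log H}\|v\|_\ell=o(1)\|y\|_\ell,\qquad\ell=o(1)\|y\|_\ell^2,
$$
where $o(1)\to0$ as $H\to\infty$, uniformly in $y$, $\ell$ and $P\in\G$. Now~\eqref{eq:mix} gives $\|z\|_\ell\le(\gamma+o(1))\|y\|_\ell$. Hence $\rho\|z\|_\ell^2\le U$ if $H$ is large enough. Fix such an $H$.

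\smallskip\noindent\textsc{Item 2}: Wrong guess. Constants may now depend on $H$. Call a time $k\le\ell$ \emph{early} if $\alpha(k)<1$. Since $\alpha$ is nondecreasing, the early times form an initial interval. On it, $x,u,\xi,v,d$ coincide with the variables of a block for the plant $\hat P$ with a correct guess and residual $\hat y$, and $\|\hat y\|_k<H$. By~\eqref{eq:crude}, the number of early times and the values of these variables at early times are bounded by a constant. So is $u^1=\Gamma^0(P)[\xi]$ at early times, because only finitely many sequences of cubes can occur.

At the first later time, $d$ is bounded by its recursion. From then on, $d(k+1)=(\hat A+\hat B\hat K)d(k)$ decays geometrically and $u-u^1=\hat Kd$. Consequently, $\|x-\xi\|_\ell+\|u-u^1\|_\ell$ is bounded by a constant. Outputs and residuals are linear in the states and inputs. Applying~\eqref{eq:gain} to the pair $(\xi,u^1)$ and the plant $P$ therefore gives
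$$
\|z\|_\ell\le\gamma\|y\|_\ell+c'\sqrt\ell.
$$
By~\eqref{eq:length}, it follows that $\ell\le c''(1+\log Y(\ell))$. Since $\rho\gamma^2<\omega/2$, the difference $\rho\|z\|_\ell^2-U$ is bounded above by some $D>0$. This proves~\eqref{eq:path}.

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}
We choose the parameters in the following order. Fix $\rho\in(\sigma,\tau)$. By~\eqref{eq:sig} and the finiteness of $\G$, there is $\kappa>0$ with $\sigma e_i^\top R_{ii}e_i\le\frac12-2\kappa$ for all signalling inputs used on $\G$. Put
$$
\epsilon'=\frac13\min\Big\{\frac\epsilon2,(\rho-\sigma)\underline\lambda(Q)\Big\},\qquad c_1=\Big(\frac1{4\kappa}+\frac1{4\epsilon'}\Big)\max_{P\in\G}\|A\|^2.
$$
Choose $\eta\in(0,1)$ with $c_1\eta\le\epsilon'$, and $\ell_0$ with $\ell_0^{-1}\log(2\ell_0+2)\le\epsilon/2$. Finally, take $H$ and $D$ from Lemma~\ref{lem:block}.

Fix $T$. The blocks partition the times $1,\dots,T$, and the last one may be incomplete. For block $j$, let $\ell_j$ be its length within this horizon, $\hat P^j$ its guess, and $g^j$ its score increment. Let $x_j'$ be its first state and $\bar x_j$ the preceding state. Let $z^j$ be its output, computed with~\eqref{eq:block} at all $\ell_j$ times.

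\smallskip\noindent\textsc{Item 1}: The scores. In each pass of Algorithm~\ref{alg:1}, we have $\sum_Pp_Ps_P=0$ and $\sum_Pp_Ps_P^2=L^2q(1-q)$. Moreover, $1-q\ge p_{\hat P}\ge1/|\G|$ and $1-p_{\hat P}\le Nq$. Hence, whatever the value of $x'$,
$$
\sum_Pp_Pg_P=-\kappa L^2q(1-q)+D(1-p_{\hat P})\le0.
$$
Thus $|(W+g)^+|^2\le|W^++g|^2\le|W^+|^2+|g|^2$. Since $|g|^2\le c_2(1+|x'|^2)$ for a constant $c_2$, every trajectory and every $P\in\G$ satisfy
\begin{equation}\label{eq:score}
\sum_jg^j_P\le\sqrt{c_2(T+\|x\|_T^2)}\le\epsilon'(T+\|x\|_T^2)+c_3,\qquad c_3=\frac{c_2}{4\epsilon'}.
\end{equation}

\smallskip\noindent\textsc{Item 2}: Change of measure. Let $P$ be the true plant. Let $\tilde\E$ refer to the law under which each $x_j'$ is standard Gaussian, independently of the past, while all other transitions are unchanged. Under the true law, $x_j'$ has conditional mean $\mu_j=A\bar x_j+s_Pb_i$, where $s_P$ and $i$ are those of pass $j$. The cost $C_T$ is at most the sum of the $\|z^j\|_{\ell_j}^2$ and the costs of the signals. Therefore
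$$
Z_T^\sigma\le\tilde\E\exp\sum_j\big(\sigma\|z^j\|_{\ell_j}^2+\zeta_j\big),\qquad
\zeta_j=\sigma s_P^2e_i^\top R_{ii}e_i+\mu_j^\top x_j'-\tfrac12|\mu_j|^2.
$$
Expanding $\mu_j$ and applying Young's inequality to the two cross terms that contain $A\bar x_j$, we get
\begin{align*}
\zeta_j&\le s_Pb_i^\top x_j'-\kappa s_P^2+\epsilon'|x_j'|^2+c_1|\bar x_j|^2\\
&=g^j_P-D\chi(P\ne\hat P^j)+\epsilon'|x_j'|^2+c_1|\bar x_j|^2.
\end{align*}
By~\eqref{eq:stop} and $\bar x_1=0$, we have $\sum_j|\bar x_j|^2\le\eta(T+\|x\|_T^2)$. Together with~\eqref{eq:score}, this gives
$$
\sum_j\zeta_j\le3\epsilon'(T+\|x\|_T^2)+c_3-D\sum_j\chi(P\ne\hat P^j).
$$
Since $\underline\lambda(Q)\|x\|_T^2\le\sum_j\|z^j\|_{\ell_j}^2$, we conclude that
$$
Z^\sigma_T\le e^{\epsilon T/2+c_3}\;\tilde\E\prod_j\exp\big(\rho\|z^j\|_{\ell_j}^2-D\chi(P\ne\hat P^j)\big).
$$

\smallskip\noindent\textsc{Item 3}: Summation over partitions. Under $\tilde\E$, the residuals of each block are independent standard Gaussian vectors, and its guess is determined before its first state is drawn. Restrict the expectation to the event that the block lengths take given values $(\ell_1,\dots,\ell_m)$. Applying Lemma~\ref{lem:block} conditionally, from the last block backward, bounds it by $2^me^{T\phi_\tau(P)}$.

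Complete blocks have length at least $\ell_0$. Hence $m\le\lceil T/\ell_0\rceil$, and any $\ell_0$ consecutive times contain at most one block end. There are thus at most $(\ell_0+1)^{\lceil T/\ell_0\rceil}$ possible partitions. It follows that
$$
\log Z_T^\sigma\le T\phi_\tau(P)+\frac{\epsilon T}2+c_3+\Big\lceil\frac T{\ell_0}\Big\rceil\log(2\ell_0+2)\le T(\phi_\tau(P)+\epsilon)+c,
$$
with $c=c_3+\log(2\ell_0+2)$.

\end{document}
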